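\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{A Square-Root Adiabatic Theorem for Rare States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the transition matrix of a Markov chain can change before the chain misses a state of small stationary probability $p$. Adiabatic theorems in total variation require a speed below $p$. We show that the threshold is $\sqrt p$. This follows from a sharp, dimension-free bound on square roots of visit counts in terms of the quadratic variation of the transition matrices. The threshold rises to $1/\log(1/p)$ for reversible chains. It falls to $p$ when the matrices react to the trajectory, but a logarithmic delay restores $\sqrt p$. We apply the results to $Q$-learning under a changing policy.
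\end{abstract}

\section{Introduction}

A tabular learning algorithm updates only the states that it visits. For a fixed policy, the stationary distribution says how often that happens. For a changing policy, one usually freezes the transition matrix $P_t$ at each time and assumes that its stationary distribution $\pi_t$ gives every state enough mass. However, the chain being simulated is none of these frozen chains.

\citet{walton} connects the two by an adiabatic theorem. If the increments $\delta_t=\|P_t-P_{t-1}\|$ are of order $t^{-\gamma_P}$, then the law of the chain is within $O(t^{-\gamma_P})$ of $\pi_t$ in total variation. That paper also lets the least stationary probability decay like $t^{-\gamma_\pi}$. When $\gamma_P<\gamma_\pi$, the error is larger than the probability of the state we hope to visit. Does the chain still visit that state as often as the frozen chains predict?

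It does, over a much wider range than total variation suggests. Let $N_T$ count the visits to a set $A$ before time $T$, and let $\tau$ bound the mixing time. Our main result is that, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:intro}
\bigg|\sqrt{N_T}-\Big(\sum_{t<T}\pi_t(A)\Big)^{1/2}\bigg|
\le 80\,\tau^2\Big(\sum_{t<T}\delta_t^2\Big)^{1/2}+4\sqrt\tau+3\sqrt{\tau u}\,.
\end{equation}
The number of states does not appear. Entries of $P_t$ may switch on and off at every step. Since the increments enter through their squares, a set of mass $p$ is visited with the predicted frequency, in relative terms, whenever $\tau^2\delta_t\ll\sqrt p$. In particular, if $\sum_t\delta_t^2<\infty$, then $A$ is visited infinitely often exactly when $\sum_t\pi_t(A)=\infty$. The dependence on $\delta_t$ and the factor $\tau^2$ are both optimal.

We also determine the effect of reversibility and of feedback. For $0<\gamma_\pi<1$, the following conditions guarantee that every state is visited at a rate at least of order $t^{-\gamma_\pi}$.
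\begin{center}
\begin{tabular}{lll}
How $P_t$ is chosen & Critical speed at mass $p$ & Condition\\ \hline
from the current history & $p$ & $\gamma_P>\gamma_\pi$\\
in advance, or from a delayed history & $\sqrt p$ & $\gamma_P>\gamma_\pi/2$\\
in advance, and reversible & $1/\log(1/p)$ & $\gamma_P>0$
\end{tabular}
\end{center}
Sufficiency in the first row is the standard estimate. To our knowledge the other two rows are new. Each critical speed is matched by an example with at most four states.

\subsection{Relevant Literature.}

The closest work is \citet{walton}, whose model we use. Other adiabatic theorems in total variation are due to \citet{bk} and \citet{bradford}. First-order corrections for smoothly driven chains are computed by \citet{avron} and \citet{zheng}. Time averages are usually treated with the Poisson equation and summation by parts; see \citet{bmp} and \citet{fmp}. That argument gives an additive error of order $\sum_t\delta_t$. Our proof starts from the same identity. The new step is to smooth and truncate the Poisson solution, and to sum by parts only above the truncation level.

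Existing results that resolve small probabilities control the change of the chain in a relative or weighted sense. \citet{rss} and \citet{costa} work in norms weighted by the stationary distribution. \citet{sz09} assume a multiplicative stability property, and \citet{sauerwald} assume a common stationary distribution. \citet{np} classify recurrent states, and \citet{bbf} study occupation measures, when the transition probabilities are comparable to powers of one vanishing parameter. We need none of this structure. Our counterexamples borrow the idea of a moving trap from \citet{akl} and \citet{sz10}. The contrast between adaptive and non-adaptive environments is studied, for recurrence on infinite graphs, by \citet{amir}. Our reversible bound starts from the path-reversal identity underlying \citet{jarzynski} and \citet{crooks}.

For $Q$-learning with changing policies, see \citet{nanda} and \citet{singh}. In our notation, the general bound of Singh et al.\ vanishes only if $\gamma_P>1/2+2\gamma_\pi$, and Walton's needs $\gamma_P>\gamma_\alpha+\gamma_\pi$, where $t^{-\gamma_\alpha}$ is the order of the step size. Those two papers give finite-time rates and cover features that we exclude, namely growing mixing times in the first and a moving fixed point in the second. Our subject is the speed limit imposed by exploration.

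\subsection{Outline.}
Section \ref{sec:model} gives the model. Section \ref{sec:main} proves \eqref{eq:intro} and states its sharpness. Section \ref{sec:rev} treats reversible chains, and Section \ref{sec:rl} treats feedback and $Q$-learning. Supporting results are proved in the appendix.

\section{Model and Assumptions.}\label{sec:model}

\subsection{Mathematical Definitions and Notation.}
The state space $\mathcal X$ is finite. Measures are row vectors and functions are column vectors. We write $a_+=\max(a,0)$, $\osc g=\max g-\min g$, and
\[
\|\nu\|=\tfrac12\sum_x|\nu(x)|,\qquad
\|P-P'\|=\max_x\|P(x,\cdot)-P'(x,\cdot)\|,\qquad
\rho(P)=\max_{x,y}\|P(x,\cdot)-P(y,\cdot)\|.
\]
We use these standard facts about the coefficient of ergodicity $\rho$ \citep{seneta}. It is submultiplicative, and $\osc(Pg)\le\rho(P)\osc g$. If some column of $P$ has all its entries at least $c$, then $\rho(P)\le1-c$. If $\nu$ has total mass zero, then $\|\nu P\|\le\rho(P)\|\nu\|$ and $|\nu g|\le\|\nu\|\osc g$.

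\subsection{Markov chains}
The chain $\hat x_t$ moves from time $t$ to time $t+1$ according to $P_t$, and $\mu_t$ is its law at time $t$. The matrices are deterministic until Section \ref{sec:rl}. We put $\delta_0=0$ and $\delta_t=\|P_t-P_{t-1}\|$. Throughout, we assume that there is an integer $\tau\ge1$ with
\begin{equation}\label{eq:mix}
\rho(P_t^\tau)\le\tfrac12\quad\text{and}\quad\rho(P_tP_{t+1}\cdots P_{t+\tau-1})\le\tfrac12\qquad\text{for all }t.
\end{equation}
Each $P_t$ then has a unique stationary distribution $\pi_t$.

Walton's assumption $\rho(P_t)\le\rho<1$ gives \eqref{eq:mix} with $\tau=\lceil1/(1-\rho)\rceil$. It is also enough that $\rho(P_t^\tau)\le1/4$ and $\tau^2\delta_t\le1/4$ for all $t$, because the two products in \eqref{eq:mix} are then within $1/8$ of each other.

Fix $f:\mathcal X\to[0,1]$ and weights $1\ge w_0\ge w_1\ge\dots\ge0$. Define
\[
N_T=\sum_{t<T}w_tf(\hat x_t),\qquad M_T=\E N_T,\qquad
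\Lambda_T=\sum_{t<T}w_t\,\pi_tf,\qquad V_T=\sum_{t<T}w_t\delta_t^2 .
\]
For an indicator $f$, unit weights make $N_T$ a visit count. Taking the weights to be step sizes makes it the total step size spent on a set. We also write $\bar\mu_T=T^{-1}\sum_{t<T}\mu_t$ and $\bar\pi_T=T^{-1}\sum_{t<T}\pi_t$.

\subsection{Tabular Q-learning}\label{sec:Q}
Consider a fixed finite Markov decision process with transition law $\mathsf p$, rewards $r$, discount factor $\beta\in(0,1)$ and optimal $Q$-function $Q^\star$. The action at time $t$ is drawn from a policy $\sigma_t$. The pairs $\hat x_t=(\hat s_t,\hat a_t)$ then have transition matrices
\[
P_t\big((s,a),(s',a')\big)=\mathsf p(s'\mid s,a)\,\sigma_{t+1}(a'\mid s').
\]
Starting from $Q_0=0$, the algorithm changes only the entry at the current pair:
\[
Q_{t+1}(\hat x_t)=(1-\alpha_t)Q_t(\hat x_t)+\alpha_t\Big[r(\hat x_t)+\beta\max_aQ_t(\hat s_{t+1},a)\Big].
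\]
Here $\alpha_t=C_\alpha(t+1)^{-\gamma_\alpha}$ with $C_\alpha\in(0,1)$.

\section{Adiabatic Theorem for Rare States}\label{sec:main}

We first collect the additive estimates. They are standard, and are proved in Appendix \ref{app:main} to fix the constants. Let $c_k=2^{-\lfloor k/\tau\rfloor}$, so that $\sum_{k\ge0}c_k=2\tau$, and let $d_t=\|\mu_{t+1}-\mu_t\|$.

\begin{proposition}\label{prop:basic}\leavevmode\\
a) $\rho(P_t^k)\le c_k$ and $\rho(P_t\cdots P_{t+k-1})\le c_k$. Hence changing $\mu_0$ changes $M_T$ by at most $2\tau$.

\noindent b) $\|\pi_t-\pi_{t-1}\|\le2\tau\delta_t$ and $\|\mu_{t+1}-\pi_t\|\le\|\mu_t-\pi_t\|\le2\tau d_t$.

\noindent c) If $\mu_0=\pi_0$, then $d_t\le\sum_{s=1}^tc_{t-s}\delta_s$.

\noindent d) There is a function $h_t$ with $h_t-P_th_t=f-\pi_tf$ and $\min h_t=0$. It satisfies
\[
0\le h_t\le2\tau,\qquad\|h_t-h_{t-1}\|_\infty\le8\tau^2\delta_t .
\]
\end{proposition}

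\begin{theorem}[Square-Root Adiabatic Theorem]\label{thm:main}
The following hold for every initial distribution.

\noindent a) For every $T$,
\begin{equation}\label{eq:main}
\big|\sqrt{M_T}-\sqrt{\Lambda_T}\big|\le80\tau^2\sqrt{V_T}+4\sqrt\tau .
\end{equation}
For every $T$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\big|\sqrt{N_T}-\sqrt{\Lambda_T}\big|\le80\tau^2\sqrt{V_T}+4\sqrt\tau+3\sqrt{\tau u}.
\]
b) If $\Lambda_T\to\infty$ and $V_T=o(\Lambda_T)$, then $N_T/\Lambda_T\to1$ almost surely. If $V_\infty<\infty$, then almost surely
\[
N_\infty=\infty\quad\Longleftrightarrow\quad\Lambda_\infty=\infty .
\]
c) Take unit weights, and suppose that $\kappa:=(80\tau^2\sqrt{V_T}+4\sqrt\tau)/\sqrt T\le1$. Then
\[
\sum_x\Big(\sqrt{\bar\mu_T(x)}-\sqrt{\bar\pi_T(x)}\Big)^2\le10\,\kappa^2\log_2(2/\kappa).
\]
\end{theorem}

To interpret the theorem, suppose that $\delta_t\le\delta$, put $\varepsilon=\tau^2\delta$, and let $T$ be large. For a set of average stationary mass $p$, Proposition \ref{prop:basic} bounds the error in the visit frequency by $O(\varepsilon)$. Part a) improves this to $O(\varepsilon\sqrt p+\varepsilon^2)$. Part b) is a Borel--Cantelli lemma that can be checked on the frozen chains. Part c) upgrades total variation to Hellinger distance at a cost of $\sqrt{\log(1/\varepsilon)}$, where the general comparison of these distances would replace $\varepsilon$ by $\sqrt\varepsilon$.

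The gain comes from cancellation over time, and it fails at a single time. If each $P_t$ has identical rows, then $\mu_t=\pi_{t-1}$, so we can have $\mu_t(x)=0$ while $\pi_t(x)=\delta_t$.

The proof uses Lemmas \ref{lem:weak} and \ref{lem:conc}, which are stated in Section \ref{sec:lemmas}.

\begin{proof}
a) We claim that, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:linear}
|M_T-\Lambda_T|\le\eta\Lambda_T+\frac{1536\,\tau^4V_T}{\eta}+4\tau .
\end{equation}
The sequence $w_t\I[t<T]$ is a non-negative combination of the sequences $\I[t<S]$, $S\le T$, with coefficients summing to $w_0\le1$. So it suffices to treat unit weights. By Proposition \ref{prop:basic}a), it then suffices to prove \eqref{eq:linear} for $\mu_0=\pi_0$, with $2\tau$ in place of $4\tau$. The Poisson equation gives
\begin{equation}\label{eq:poisson}
M_T-\Lambda_T=\sum_{t<T}(\mu_t-\mu_{t+1})h_t .
\end{equation}
We split $h_t$ into a uniformly small part and a slowly varying part that lives on a rare set.

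Put $\zeta=\eta/(12\tau)$ and $\tilde h_0=h_0$, and define
\[
\tilde h_t=(1-\zeta)\tilde h_{t-1}+\zeta h_t,\qquad
\theta_t=8\tau^2\sum_{s=1}^{T-1}(1-\zeta)^{|t-s|}\delta_s,\qquad
k_t=(\tilde h_t-2\theta_t)_+ .
\]
By induction, $h_t-\tilde h_{t-1}=\sum_{s=1}^t(1-\zeta)^{t-s}(h_s-h_{s-1})$. Proposition \ref{prop:basic}d) therefore gives
\[
\|h_t-\tilde h_t\|_\infty\le\theta_t,\qquad\|\tilde h_t-\tilde h_{t-1}\|_\infty\le\zeta\theta_t .
\]
The first of these bounds implies
\begin{equation}\label{eq:k1}
0\le k_t\le2\tau,\qquad0\le h_t-k_t\le3\theta_t,\qquad\{k_t>0\}\subseteq A_t:=\{h_t>\theta_t\}.
\end{equation}
Also $\min(\theta_t,\theta_{t-1})\ge(1-\zeta)\max(\theta_t,\theta_{t-1})$. With the second bound, this gives
\[
\|k_t-k_{t-1}\|_\infty\le3\zeta\max(\theta_t,\theta_{t-1})\le6\zeta\min(\theta_t,\theta_{t-1}).
\]
Since $k_t$ is non-negative and vanishes outside $A_t$, we obtain
\begin{equation}\label{eq:k2}
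-6\zeta\theta_{t-1}\I_{A_{t-1}}\le k_t-k_{t-1}\le6\zeta\theta_t\I_{A_t}.
\end{equation}

Let $B=\sum_{t<T}d_t\theta_t$. Proposition \ref{prop:basic}c) and Young's convolution inequality bound the $\ell^2$ norms of $(d_t)_{t<T}$ and $(\theta_t)_{t<T}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:B}
B\le2\tau\sqrt{V_T}\cdot\frac{16\tau^2}{\zeta}\sqrt{V_T}=\frac{384\,\tau^4V_T}{\eta}.
\end{equation}
By \eqref{eq:k1}, the small part contributes
\[
\Big|\sum_{t<T}(\mu_t-\mu_{t+1})(h_t-k_t)\Big|\le3B
\]
to \eqref{eq:poisson}. For the other part, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t<T}(\mu_t-\mu_{t+1})k_t=\mu_0k_0-\mu_Tk_{T-1}+\sum_{t=1}^{T-1}\mu_t(k_t-k_{t-1}).
\end{equation}
The boundary terms together have modulus at most $2\tau$. Lemma \ref{lem:weak} says that $\theta_t\pi_t(A_t)\le2\tau\,\pi_tf$. Hence, by Proposition \ref{prop:basic}b),
\[
\theta_t\max\{\mu_t(A_t),\mu_{t+1}(A_t)\}\le2\tau(\pi_tf+d_t\theta_t).
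\]
By \eqref{eq:k2}, the last sum in \eqref{eq:parts} has modulus at most $12\zeta\tau(\Lambda_T+B)=\eta(\Lambda_T+B)$. Altogether $|M_T-\Lambda_T|\le\eta\Lambda_T+4B+2\tau$, and \eqref{eq:B} proves the claim.

Now put $b=40\tau^2\sqrt{V_T}+2\sqrt\tau$, so that \eqref{eq:linear} gives $|M_T-\Lambda_T|\le\eta\Lambda_T+b^2/\eta$. If $b\le\sqrt{\Lambda_T}$, choose $\eta=b/\sqrt{\Lambda_T}$ to get $|M_T-\Lambda_T|\le2b\sqrt{\Lambda_T}$. Otherwise choose $\eta=1$ to get $|M_T-\Lambda_T|\le2b^2$. In both cases $|\sqrt{M_T}-\sqrt{\Lambda_T}|\le2b$, which is \eqref{eq:main}. The bound for $N_T$ follows from Lemma \ref{lem:conc}.

\medskip
\noindent b) Suppose that $\Lambda_T\to\infty$ and $V_T=o(\Lambda_T)$. Let $T_m$ be the first $T$ with $\Lambda_T\ge m$, so that $\Lambda_{T_m}\le m+1$. Part a) with $u=2\log m$ and the first Borel--Cantelli lemma give $N_{T_m}/m\to1$ almost surely. Monotonicity of $N_T$ and $\Lambda_T$ gives the limit along all $T$. This covers the case $V_\infty<\infty=\Lambda_\infty$. If $V_\infty$ and $\Lambda_\infty$ are both finite, then $\E N_\infty<\infty$ by \eqref{eq:main}.

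\medskip
\noindent c) We drop the subscript $T$. By \eqref{eq:main}, $|\sqrt{\bar\mu(A)}-\sqrt{\bar\pi(A)}|\le\kappa$ for every set $A$. For $j\ge1$, let $E_j$ be the set of states with $\bar\mu(x)<\bar\pi(x)$ and
\[
2^{-j}<1-\sqrt{\bar\mu(x)/\bar\pi(x)}\le2^{1-j}.
\]
Then $\sqrt{\bar\mu(E_j)}\le(1-2^{-j})\sqrt{\bar\pi(E_j)}$, so $\bar\pi(E_j)\le4^j\kappa^2$. Thus $E_j$ contributes at most $4^{1-j}\bar\pi(E_j)\le4\kappa^2$ to the sum. The sets with $j>J:=\lceil\log_2(1/\kappa)\rceil$ together contribute at most $4^{-J}\le\kappa^2$. The states with $\bar\mu(x)>\bar\pi(x)$ are treated symmetrically. The total is at most $(8J+2)\kappa^2\le10\kappa^2\log_2(2/\kappa)$.
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:main}}\label{sec:lemmas}

Both lemmas are proved in Appendix \ref{app:main}. The first says that the Poisson solution of a rare event is large only on a rare set.

\begin{lemma}\label{lem:weak}
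For every $\theta\ge0$, we have $\theta\,\pi_t(h_t>\theta)\le2\tau\,\pi_tf$.
\end{lemma}

The second is a Bernstein-type inequality. Its proof uses a test-function supermartingale of the kind familiar from \citet{dv}.

\begin{lemma}\label{lem:conc}
For every $u>0$, we have $\PP\big(|\sqrt{N_T}-\sqrt{M_T}|>3\sqrt{\tau u}\big)\le2e^{-u}$.
\end{lemma}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}\leavevmode\\
a) Let $\frac12\ge\phi_1\ge\phi_2\ge\dots$ be positive. There is a four-state chain with irreducible matrices, $\tau=1$, $\delta_t\le\phi_t$ and $\min_x\pi_t(x)\ge\phi_{t+1}^2/8$, that never visits one of its states.

\noindent b) For every integer $m\ge2$ and $0<\delta\le1/(10m^2)$, there is a chain with $\tau=2m$ and $\delta_t\le\delta$ that never visits a state $z$, although $\lim_T\bar\pi_T(z)\ge c\,\tau^4\delta^2$. Here $c>0$ is universal.

\noindent c) For every integer $n\ge2$, there is a chain with $\tau=1$ and $\delta_t\le\delta:=1/(2n)$ such that
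\[
\liminf_{T\to\infty}\sum_x\Big(\sqrt{\bar\mu_T(x)}-\sqrt{\bar\pi_T(x)}\Big)^2\ge\frac{\delta^2\log n}{32}.
\]
\end{proposition}

Consider visit counts under a non-increasing speed limit $\delta_t\le\phi_t$. By part a), the equivalence in Theorem \ref{thm:main}b) holds for all such chains if and only if $\sum_t\phi_t^2<\infty$. Part b) shows that the factor $\tau^2$ is needed, and part c) that the logarithm is needed. We give the first construction here, and the others in Appendix \ref{app:main}.

\begin{proof}[Proof of part a)]
The states are $o,a_0,a_1,z$. Put $q_t=\phi_{t+1}/2$ and $i=t\bmod2$. Under $P_t$, each of the moves
\[
o\to a_i,\qquad a_i\to a_{1-i},\qquad a_i\to z
\]
has probability $q_t$, and all remaining probability goes to $o$. Column $o$ has entries at least $1/2$, and $\delta_t\le2q_{t-1}=\phi_t$. On $(o,a_i,a_{1-i},z)$, the distribution $\pi_t$ is proportional to $(1,q_t,q_t^2,q_t^2)$, so $\min\pi_t\ge q_t^2/2$. Start at $o$. Whenever the chain arrives at $a_i$, the parity of time has changed, and the only available move is back to $o$. So $z$ is never visited.
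\end{proof}

\section{Reversible Chains}\label{sec:rev}

The last example closes the route into $z$ without altering the way out of $z$. Detailed balance ties these together, and this allows a far higher speed.

\begin{theorem}\label{thm:rev}\leavevmode\\
a) Suppose that each $P_t$ is reversible, that $\delta_t\le\delta$ and $\min_y\pi_t(y)\ge p$ for all $t$, and that $\mu_0=\pi_0$. Suppose that $L:=\log(1/p)\ge1$. Let $K=j\tau$ for an integer $j\ge2$ with $K^2\delta\le1/8$. Then, for every $x$ and $T$,
\[
\frac1T\sum_{t<T}\log\frac{\mu_t(x)}{\pi_t(x)}\ge-2^{1-j}-24K^2\delta L-\frac{KL}{T}.
\]
In particular, if $\tau^2\delta\le1/32$, then
\begin{equation}\label{eq:rev}
\bar\mu_T(x)\ge e^{-1/2}\,p^{\,1+96\tau^2\delta+2\tau/T}.
\end{equation}
b) For every integer $n\ge1$ and $0<p\le(8n)^{-3}$, there is a four-state chain with reversible matrices, $\tau=2$, $\delta_t\le\delta:=1/n$ and $\min_y\pi_t(y)\ge p/2$, in which one state $z$ has $\limsup_t\mu_t(z)\le2p^{1+\delta/6}$.
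\end{theorem}

Thus the speed only perturbs the exponent of $p$. For bounded $\tau$ and small $\delta$, a long-run frequency of order at least $p$ is guaranteed precisely when $\delta\log(1/p)$ stays bounded.

The benchmark in part a) is the geometric mean of $\pi_t(x)$, and it cannot be replaced by the arithmetic mean. Take the path $o,a,z$, with a loop only at $o$. Let $P_t(o,a)=P_t(a,z)$ alternate between $q$ and $q^2$, for small $q$. Then $\pi_t(z)$ alternates between the orders $q^2$ and $q^4$, while $\mu_t(z)$ is eventually of order $q^3$.

\begin{proof}
Part b) is proved in Appendix \ref{app:rev}. For part a), set $P_t=P_0$ and $\mu_t=\pi_t=\pi_0$ for $t<0$. By Proposition \ref{prop:basic}, for all $t$,
\begin{equation}\label{eq:slow}
\|\mu_t-\mu_{t-1}\|\le2\tau\delta,\qquad\|\pi_t-\pi_{t-1}\|\le2\tau\delta,\qquad\|\mu_t-\pi_t\|\le4\tau^2\delta\le K^2\delta .
\end{equation}
Let $v_t=\mu_t/\pi_t$ and $\ell_t=\log\pi_t$, viewed as functions. Detailed balance gives $v_t=e^{\ell_{t-1}-\ell_t}P_{t-1}v_{t-1}$. Let $R_t$ be the law of a path $\omega=(\omega_0,\dots,\omega_K)$ that starts at $x$ and uses the matrices $P_{t-1},\dots,P_{t-K}$ in that order. Iterating,
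\begin{equation}\label{eq:path}
v_t(x)=\sum_\omega R_t(\omega)\,v_{t-K}(\omega_K)\exp\Big\{\sum_{k=0}^{K-1}(\ell_{t-k-1}-\ell_{t-k})(\omega_k)\Big\}.
\end{equation}
The factor $v_{t-K}$ may be tiny at some endpoints. We therefore reweight the paths, in a way that varies slowly with $t$. Let $\lambda_t$ be the law of $\omega_K$ under $R_t$, and define pointwise
\[
m_t=\max(\mu_{t-K},\pi_{t-K},\lambda_t),\qquad\psi_t=\frac{\mu_{t-K}}{m_t},\qquad S_t(\omega)=R_t(\omega)\psi_t(\omega_K).
\]
Note that $\psi_t\le\min(1,v_{t-K})$. Let $s_t$ be the total mass of $S_t$.

First we bound $s_t$ from below. Comparison with $P_{t-K}^K(x,\cdot)$ gives $\|\lambda_t-\pi_{t-K}\|\le2^{-j}+K^2\delta/2$. Also
\[
\lambda_t(1-\psi_t)\le m_t-\mu_{t-K}\le(\pi_{t-K}-\mu_{t-K})_++(\lambda_t-\pi_{t-K})_+ .
\]
Summing over states and using \eqref{eq:slow}, we get $1-s_t\le2^{-j}+2K^2\delta\le1/2$. Hence
\begin{equation}\label{eq:mass}
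\log s_t\ge-2(1-s_t)\ge-2^{1-j}-4K^2\delta .
\end{equation}

Next we bound the change in $S_t$. A step-by-step coupling gives $\|\lambda_t-\lambda_{t-1}\|\le\|R_t-R_{t-1}\|\le K\delta$. With \eqref{eq:slow}, this yields $\|m_t-m_{t-1}\|\le4\tau\delta+K\delta$. Pointwise,
\[
\lambda_t|\psi_t-\psi_{t-1}|\le m_t|\psi_t-\psi_{t-1}|\le|\mu_{t-K}-\mu_{t-K-1}|+|m_t-m_{t-1}|.
\]
Writing $S_t-S_{t-1}=(R_t-R_{t-1})\psi_{t-1}+R_t(\psi_t-\psi_{t-1})$, we find $\|S_t-S_{t-1}\|\le2K\delta+6\tau\delta\le5K\delta$. Let $\nu_{t,k}$ be the law of $\omega_k$ under the probability measure $S_t/s_t$. Then
\[
\|\nu_{t,k}-\nu_{t-1,k}\|\le2\|S_t-S_{t-1}\|/s_t\le20K\delta .
\]

Now replace $v_{t-K}$ by $\psi_t$ in \eqref{eq:path} and apply Jensen's inequality:
\[
\log v_t(x)\ge\log s_t+\sum_{k=0}^{K-1}\nu_{t,k}(\ell_{t-k-1}-\ell_{t-k}).
\]
Since $-L\le\ell_t\le0$, summation by parts gives, for each $k$,
\[
\sum_{t<T}\nu_{t,k}(\ell_{t-k-1}-\ell_{t-k})\ge-L+\sum_{t=1}^{T-1}(\nu_{t,k}-\nu_{t-1,k})\ell_{t-k-1}\ge-L-20K\delta LT .
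\]
Sum over $k$, and use \eqref{eq:mass} and $L\ge1$, to obtain the first bound. For \eqref{eq:rev}, take $j=2$ and use the inequality of arithmetic and geometric means.
\end{proof}

\section{Application to Tabular Reinforcement Learning}\label{sec:rl}

\subsection{Exploration}

We now let the matrices be random. Suppose that $\hat x_t$ and $P_t$ are adapted to a filtration $(\mathcal F_t)$, with $\PP(\hat x_{t+1}=y\mid\mathcal F_t)=P_t(\hat x_t,y)$. Call the sequence \emph{delayed} if $P_t$ is $\mathcal F_{(t-D_t)_+}$-measurable, where $D_t=\tau\lceil\log_2(t+1)\rceil$. This covers deterministic sequences, as well as policies computed from slightly old estimates.

We assume that every realization satisfies \eqref{eq:mix} and the power bounds of \citet{walton},
\begin{equation}\label{eq:power}
\delta_t\le C_Pt^{-\gamma_P},\qquad\min_x\pi_t(x)\ge C_\pi t^{-\gamma_\pi}\qquad(t\ge1).
\end{equation}
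The constants and exponents are positive and deterministic, and $\gamma_\pi<1$. Say that the chain \emph{explores} if there is a $c>0$ such that, almost surely, for all large $T=2^m$, every state is visited at least $cT^{1-\gamma_\pi}$ times during $[T,2T)$.

\begin{theorem}\label{thm:explore}\leavevmode\\
a) A delayed sequence explores if $\gamma_P>\gamma_\pi/2$. Moreover, almost surely the number of visits to $x$ during $[T,2T)$, $T=2^m$, is $(1+o(1))\sum_{t=T}^{2T-1}\pi_t(x)$. If $\gamma_P\le\gamma_\pi/2$, there is a deterministic sequence under which some state is never visited.

\noindent b) An adapted sequence explores if $\gamma_P>\gamma_\pi$. If $\gamma_P\le\gamma_\pi$, there is an adapted sequence under which some state is never visited.

\noindent c) A deterministic sequence of reversible matrices explores for every $\gamma_P>0$.
\end{theorem}

In the range $\gamma_\pi/2<\gamma_P\le\gamma_\pi$, a controller that sees the current state can therefore hide a state forever. A controller whose information is $D_t=O(\log t)$ steps old cannot.

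\begin{proof}
Fix $x$ and a large $T=2^m$, and put $D=m\tau$. With sums over $T\le t<2T$, let
\[
N=\sum_t\I[\hat x_t=x],\qquad\xi_t=\PP(\hat x_t=x\mid\mathcal F_{t-D}),\qquad\Xi=\sum_t\xi_t,\qquad\Lambda=\sum_t\pi_t(x).
\]
As in \citet{qu}, split the times into residue classes modulo $D$. For real $s$, the product of $\exp\{s\I[\hat x_t=x]-(e^s-1)\xi_t\}$ over one class has mean at most $1$, by successive conditioning. H\"older's inequality gives $\E\exp\{(sN-(e^s-1)\Xi)/D\}\le1$. Take $s=\pm1/m$ and use $e^s-1\le s+s^2$. By Markov's inequality, with probability at least $1-2e^{-m}$,
\begin{equation}\label{eq:NXi}
|N-\Xi|\le\Xi/m+\tau m^3 .
\end{equation}
So, almost surely, \eqref{eq:NXi} holds for all large $m$.

\medskip
\noindent a) We have $D_s\ge D$ for $s\ge T/2$. Hence $P_{t-D},\dots,P_{t-1}$ are $\mathcal F_{t-D}$-measurable, and
\[
\xi_t=(P_{t-D}\cdots P_{t-1})(\hat x_{t-D},x).
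\]
Form $\lambda_t=\mu_0P_0\cdots P_{t-1}$ from the realized matrices. Proposition \ref{prop:basic}a) gives $|\xi_t-\lambda_t(x)|\le2^{-m}$, so $|\Xi-\sum_t\lambda_t(x)|\le1$. Inequality \eqref{eq:main} is a statement about a sequence of matrices, so it holds for each realization. Applying it to $P_T,P_{T+1},\dots$ with initial distribution $\lambda_T$ gives
\[
\big|\sqrt\Xi-\sqrt\Lambda\big|=O(T^{1/2-\gamma_P}+1).
\]
This is $o(\sqrt\Lambda)$, since $\Lambda\ge\frac12C_\pi T^{1-\gamma_\pi}$. By \eqref{eq:NXi}, $N/\Lambda\to1$. For the converse, take $\phi_t=\frac12t^{-\gamma_\pi/2}$ in Proposition \ref{prop:sharp}a).

\medskip
\noindent b) Given $\mathcal F_{t-D}$, couple the next $D$ steps with those of the frozen chain $P_{t-D}$. This standard argument gives $|\xi_t-\pi_{t-D}(x)|\le2^{-m}+D^2C_P(T/2)^{-\gamma_P}$. Thus $\Xi\ge\frac12C_\pi T^{1-\gamma_\pi}-O(1+m^2T^{1-\gamma_P})$, and \eqref{eq:NXi} applies.

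For the converse, take states $a,b,z$, start at $a$, and put $q_t=\frac12(t+1)^{-\gamma_\pi}$. Let the row of $P_t$ at the current state $\hat x_t$ be uniform on $\{a,b\}$. Let the other rows give mass $q_t$ to $z$ and split the rest equally between $a$ and $b$. Then $\rho(P_t)\le1/2$ and $\delta_t\le q_{t-1}$. Also $\pi_t(a)=\pi_t(b)\ge1/4$, so $\pi_t(z)\ge q_t/4$. Yet $z$ is never visited.

\medskip
\noindent c) Apply \eqref{eq:rev} from time $T$, with $p=C_\pi(2T)^{-\gamma_\pi}$ and $\delta=C_PT^{-\gamma_P}$. Then $p^{96\tau^2\delta+2\tau/T}\to1$. Correcting the initial distribution by Proposition \ref{prop:basic}a), we get $\E N\ge Tp/2-2\tau$ for large $m$. Lemma \ref{lem:conc} with $u=m$ and the first Borel--Cantelli lemma finish the proof.
\end{proof}

\subsection{Q-Learning}

Return to the setting of Section \ref{sec:Q}, with \eqref{eq:mix} and \eqref{eq:power} imposed on the state--action chain. The frozen chains predict that every pair receives infinite total step size when $\gamma_\alpha+\gamma_\pi\le1$. The next theorem says for which speeds this prediction can be trusted.

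\begin{theorem}\label{thm:Q}
Let $0<\gamma_\pi<1/2$.

\noindent a) Suppose that $(P_t)$ is delayed and $\gamma_P>\gamma_\pi/2$. Then $Q_t\to Q^\star$ almost surely, for every $\gamma_\alpha\in(1/2,1-\gamma_\pi]$.

\noindent b) Suppose that $0<\gamma_P<\gamma_\pi/2$. There are a decision process and a sequence of policies, fixed in advance and satisfying \eqref{eq:mix} and \eqref{eq:power}, such that almost surely $Q_t\not\to Q^\star$ whenever $\gamma_\alpha>1-\gamma_\pi-(\gamma_\pi/2-\gamma_P)$. This includes $\gamma_\alpha=1-\gamma_\pi$.
\end{theorem}

\begin{proof}
a) \citet{tsitsiklis} proves that discounted $Q$-learning converges almost surely under the following condition. For each pair, the step sizes are adapted, lie in $[0,1]$, have an infinite sum almost surely, and have a sum of squares bounded by a constant. Here the step sizes at $x$ are $\alpha_t\I[\hat x_t=x]$, and $\sum_t\alpha_t^2<\infty$. By Theorem \ref{thm:explore}a), each late dyadic block adds at least $c'T^{1-\gamma_\pi-\gamma_\alpha}\ge c'>0$ to their sum.

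\medskip
\noindent b) The states are $o,y_0,y_1,z$, and every action has a deterministic outcome. The actions are $o\to o$, $o\to y_i$, $y_i\to o$ and $y_i\to z$ for $i=0,1$, together with two actions $z\to o$. One of the last two, the pair $x^*$, has reward $1$. All other rewards are $0$. Put
\[
q_t=\tfrac1{12}(t+1)^{-\gamma_P},\qquad e_t=\tfrac1{24}(t+1)^{-\gamma_\pi/2}.
\]
The policy $\sigma_t$ gives each of $o\to y_i$ and $y_i\to z$ probability $q_t$ if $i\equiv t\pmod2$, and probability $e_t$ otherwise. At $z$ it chooses $x^*$ with probability $(e_t/q_t)^2\le1/4$.

Any three steps end at the pair $o\to o$ with probability at least $(5/6)^3>1/2$, so \eqref{eq:mix} holds with $\tau=3$. Also $\delta_t\le2q_t+O(1/t)$. Under the frozen policy $\sigma_t$, the state $o$ has mass of order $1$, the states $y_i$ have masses of orders $q_t$ and $e_t$, and $z$ has mass of order $q_t^2$. So every pair has mass at least a constant times $e_t^2$, and \eqref{eq:power} holds.

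The actual chain reaches $z$ only by two consecutive moves, made at times of opposite parity. Hence $\PP(\hat s_t=z)\le2q_{t-2}e_{t-2}$ for $t\ge2$, and
\[
\PP(\hat x_t=x^*)=O(e_t^3/q_t)=O\big(t^{\gamma_P-3\gamma_\pi/2}\big).
\]
For the stated $\gamma_\alpha$, it follows that $\sum_t\alpha_t\I[\hat x_t=x^*]<\infty$ almost surely. Since outcomes are deterministic and $Q_0\le Q^\star$, induction gives $Q_t\le Q^\star$, and every update target at $x^*$ is at most $Q^\star(x^*)$. Therefore, for all $t$,
\[
Q^\star(x^*)-Q_t(x^*)\ge Q^\star(x^*)\prod_{s\ge0}\big(1-\alpha_s\I[\hat x_s=x^*]\big)>0 .\qedhere
\]
\end{proof}

\section{Conclusions and Future Work.}

Frozen stationary distributions predict visit counts down to probabilities of order $(\tau^2\delta)^2$, the square of the usual adiabatic error. In general they predict nothing below that. Reversibility protects exponentially smaller probabilities, while immediate feedback removes the gain.

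Several questions remain. Theorem \ref{thm:explore} settles the boundary $\gamma_P=\gamma_\pi/2$ for general chains, but Theorem \ref{thm:Q} leaves it open when only the policy of a fixed decision process changes. We have not determined the worst visit rate below that boundary, or the shortest delay that restores the square-root law. Finally, the constants in Theorem \ref{thm:main} do not involve the number of states, which suggests looking for a version on general state spaces under a drift condition.

\appendix

\section{Additional Proofs for Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
a) This follows from \eqref{eq:mix} and submultiplicativity. Two initial distributions lead to laws within $c_t$ of each other at time $t$.

\noindent b) For a probability distribution $\lambda$, we have $\lambda-\pi_t=\sum_{k\ge0}(\lambda-\lambda P_t)P_t^k$. So $\|\lambda-\pi_t\|\le2\tau\|\lambda-\lambda P_t\|$. Take $\lambda=\pi_{t-1}$ and $\lambda=\mu_t$, and note that $\mu_{t+1}-\pi_t=(\mu_t-\pi_t)P_t$.

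\noindent c) Iterate $\mu_{t+1}-\mu_t=(\mu_t-\mu_{t-1})P_t+\mu_{t-1}(P_t-P_{t-1})$ from $\mu_1=\mu_0$, and use a).

\noindent d) Take $\sum_{k\ge0}(P_t^kf-\pi_tf)$ and subtract its minimum. Any function $g$ satisfies $g-\pi_tg=\sum_{k\ge0}P_t^k(g-P_tg)$, so $\osc g\le2\tau\osc(g-P_tg)$. For $g=h_t$ this gives $h_t\le2\tau$. For $g=h_t-h_{t-1}$, the function $g-P_tg$ is a constant plus $(P_t-P_{t-1})h_{t-1}$, whose oscillation is at most $4\tau\delta_t$. Hence $\osc g\le8\tau^2\delta_t$. Both $h_t$ and $h_{t-1}$ have minimum zero, so $\min g\le0\le\max g$ and $\|g\|_\infty\le\osc g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Drop the index $t$, and put $p=\pi f$ and $g=\min(h,\theta)$. Since $f\ge0$, we have $Ph\le h+p$. Therefore $P^\tau g\le P^\tau h\le h+\tau p$. This gives $P^\tau g-g\le\tau p$ on $\{h\le\theta\}$, and $P^\tau g\le\tau p$ at a zero of $h$. Since $\osc(P^\tau g)\le\theta/2$, it follows that $P^\tau g\le\tau p+\theta/2$ everywhere. Hence
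\[
P^\tau g-g\le\tau p-\tfrac\theta2\,\I[h>\theta].
\]
The left side has mean zero under $\pi$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
We may assume $M_T>0$. Put $f_t=w_tf$, $m_t=\mu_tf_t$ and
\[
g_t=\sum_{s=t}^{T-1}(P_t\cdots P_{s-1}f_s-m_s),\qquad g_T=0 .
\]
Then $\mu_tg_t=0$ and $\osc g_t\le2\tau$, so $|g_t|\le2\tau$. For $\eta\in(0,1)$, let $\lambda=\pm\eta/(2\tau)$ and $v_t=1+\lambda g_t\in[1-\eta,1+\eta]$. We have
\[
P_tv_{t+1}=v_t-\lambda(f_t-m_t)\le v_t\exp\{-\lambda(f_t-m_t)/v_t\}.
\]
Thus $v_t(\hat x_t)\exp\{\lambda\sum_{s<t}(f_s(\hat x_s)-m_s)/v_s(\hat x_s)\}$ is a supermartingale with initial mean $1$. Write $a=\sqrt{M_T}$ and $b=\sqrt{2\tau u}$. By Markov's inequality at time $T$, each of
\[
\frac{N_T}{1+\eta}\le\frac{a^2}{1-\eta}+\frac{b^2}\eta,\qquad\qquad\frac{N_T}{1-\eta}\ge\frac{a^2}{1+\eta}-\frac{b^2}\eta
\]
fails with probability at most $e^{-u}$. In the first, $\eta=b/(a+b)$ gives $N_T\le(a+b)(a+2b)$. In the second, if $a>2b$, then $\eta=b/a$ gives $N_T\ge(a-b)(a-2b)$. So $|\sqrt{N_T}-a|\le2b\le3\sqrt{\tau u}$, the lower bound being trivial when $a\le2b$.
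\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}, parts b) and c)]
b) The states are $0,1,\dots,2m$ and $z$. Let $q_t=\delta\,(\min(s,m-s))_+$, where $s=t\bmod3m$. Then $mq_t\le1/20$. From $0$ the chain moves to $1$ with probability $q_t$, and otherwise stays. From $i\ge1$ it moves to $i+1$ modulo $2m+1$, except that from $i>m$ it jumps to $z$ with probability $q_t$. From $z$ it moves to $0$ with probability $1/m$, and otherwise stays. Clearly $\delta_t\le\delta$.

Any $2m$ steps end at $0$, unless one of the moves of probability $q_t$ occurs or the chain stays at $z$ throughout. These events have total probability at most $1/10+e^{-2}<1/2$. So \eqref{eq:mix} holds with $\tau=2m$. The balance equations give
\[
\pi_t(i)\le q_t\pi_t(0)\quad(1\le i\le2m),\qquad\pi_t(z)=mq_t\big(1-(1-q_t)^m\big)\pi_t(0).
\]
Hence $\pi_t(0)\ge1/2$ and $\pi_t(z)\ge m^2q_t^2/4$. The average of this over a period is at least a constant times $m^4\delta^2$.

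Started at $0$, the chain can leave $0$ only at times in $[1,m-1]$ modulo $3m$. It then occupies the states $i>m$ only at times in $[m+2,3m-1]$ modulo $3m$, when $q_t=0$. So it never visits $z$.

\medskip
\noindent c) The states are $o$, the elements $y$ of $\mathbb Z/2n\mathbb Z$, and $z_1,\dots,z_n$. The age of $y$ at time $t$ is the $k\in\{-n,\dots,n-1\}$ with $k\equiv t-y$. Set
\[
P_t(o,y)=\delta\,\I[k\ge0],\qquad P_t(y,z_j)=\delta\,\I[\,|k|<j\,],
\]
and send all remaining probability to $o$. Column $o$ has entries at least $1/2$. In one step, row $o$ shifts mass $\delta$ from one $y$ to another, and each $|k|$ changes by one. So $\tau=1$ and $\delta_t\le\delta$.

A frozen chain passes from $o$ to $z_j$ through the $j$ ages $0,\dots,j-1$. In the actual chain the age increases between the two moves, so only $j-1$ routes are open, and $\mu_{t+2}(z_j)=(j-1)\delta^2\mu_t(o)$. The states $y$ have total mass $\mu_t(o)/2$ at time $t+1$. Normalizing gives $\bar\pi_T(z_j)=aj\delta^2$ and $\bar\mu_T(z_j)\to a'(j-1)\delta^2$, where
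\[
\frac1a=\frac32+\frac{n(n+1)\delta^2}2\le2,\qquad\frac1{a'}=\frac1a-n\delta^2 .
\]
Thus $a'/a\le1+1/(4n)$, and $\lim_T\bar\mu_T(z_j)/\bar\pi_T(z_j)\le1-1/(2j)$. In the limit, $z_j$ contributes at least $(j\delta^2/2)(4j)^{-2}=\delta^2/(32j)$ to the sum. Now sum over $j$.
\end{proof}

\section{Additional Proof for Section \ref{sec:rev}}\label{app:rev}

\begin{proof}[Proof of Theorem \ref{thm:rev}b)]
The states are $o,a_0,a_1,z$. For $i=0,1$ let
\[
k_i(t)=(t+in)\bmod2n,\qquad g_i(t)=1-\frac{|k_i(t)-n|}n,\qquad s_i(t)=\frac23-\frac{k_i(t)}{6n}.
\]
Then $g_0+g_1=1$ and $1/3\le s_i\le2/3$. Let $P_t$ be the random walk with a loop of conductance $1$ at $o$, conductance $p^{s_i(t)}$ between $o$ and $a_i$, and conductance $g_i(t)p$ between $a_i$ and $z$. It is reversible. Each vertex has weight at least $p$ and the total weight is at most $2$, so $\min\pi_t\ge p/2$. Moreover,
\[
P_t(o,a_i)\le p^{s_i(t)}\le p^{1/3},\qquad P_t(a_i,z)\le g_i(t)p^{1-s_i(t)}\le p^{1/3},\qquad P_t(z,a_i)=g_i(t).
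\]
Hence $\delta_t\le\max(1/n,2p^{1/3})=1/n$. Any two steps end at $o$ with probability at least $(1-2p^{1/3})^2>1/2$, so \eqref{eq:mix} holds with $\tau=2$.

Whenever $g_i(t)>0$, we have $s_i(t-1)=s_i(t)+1/(6n)$. Therefore
\[
\mu_{t+1}(z)\le\sum_{i}\big(p^{s_i(t-1)}+\mu_{t-1}(z)\big)g_i(t)p^{1-s_i(t)}\le p^{1+1/(6n)}+p^{1/3}\mu_{t-1}(z).
\]
Since $p^{1/3}\le1/2$, this gives $\limsup_t\mu_t(z)\le2p^{1+1/(6n)}$.
\end{proof}

\end{document}
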